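\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Pq}{\mbox{$(\mathrm{P}_q)$}}
\newcommand{\Ar}{\mbox{$(\mathrm{A}_\rho)$}}

\title{\LARGE\bf The Price of Silence in Tariff-Coupled $n$-Cluster Games\\
with Noisy Zero-Order Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what communication inside the clusters is worth in a class of $n$-cluster games where each agent observes only its own noisy cost. The members of a cluster have private costs and constraints. They interact through a common unknown tariff, a smooth function of an agent's own action and the cluster's average action. We give a one-point gradient play that uses no messages, only random numbers shared within each cluster. For tariffs that are polynomial or analytic in the own action, it converges almost surely to the Nash equilibrium under strict monotonicity. Under strong monotonicity and for degree $q\ge1$, its mean squared error after $T$ plays is $O(T^{-2/5}+(N^{2q-1}T)^{-1/(q+2)})$, where $N\ge2$ is the size of the smallest cluster. We prove a matching worst-case lower bound for all rules without messages, including those that signal through actions. For strongly monotone games with analytic tariffs the minimax error is $\exp(-\Theta(\min\{\ln T,\ln N+\sqrt{\ln T}\}))$, so bounded clusters admit no polynomial rate. In both strongly monotone classes, $\Theta(\ln T)$ expected bits per agent, exchanged through a relay in each cluster, are necessary and sufficient for the rate $T^{-1/2}$ of a single decision maker.
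\end{abstract}

\section{Introduction}

Many networked systems consist of groups whose members cooperate while the groups compete. The plants of rival producers and the customers of rival energy aggregators are typical cases. An $n$-cluster game models such a system: each cluster minimizes the average of its members' costs, and each member controls one part of the cluster's action. An agent must therefore account for the cost that its action imposes on its partners. This externality does not appear in its own cost, and algorithms obtain it by exchanging messages.

When costs are learned by play, messages are not the only source of information, because what one agent does shows in the costs observed by the others. This raises three questions. Can the communication graph be removed? How much accuracy is then lost? How much communication repairs the loss?

First-order methods for cluster games are developed in \cite{Ye2018,Meng}, and gradient-free methods in \cite{Ye2020,Pang}. Our starting point is \cite{TZA}, where Tatarenko, Zimmermann and Adamy study one-point gradient play in strictly monotone cluster games. They dispense with messages between the clusters, keep a connected graph inside each cluster, and name faster convergence as future work. Connected graphs are also assumed for aggregative costs, in optimization \cite{Li,Mehrnoosh} as well as in cluster games \cite{Zhu}. If each cluster is a single agent, no messages are needed. For strongly monotone games of this kind the mean squared error $T^{-1/3}$ of \cite{Bravo} has been improved to $T^{-1/2}$ under suitable smoothness \cite{TK,DFR}, which is the optimal order for one decision maker \cite{Shamir}.

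Cooperation with little or no communication has been studied in other models. The rule of \cite{MYP} selects welfare-maximizing profiles of finite interdependent games from payoffs alone, and \cite{Kiremitci} selects efficient equilibria with single-bit signals. In multiplayer bandits, signalling through rewards essentially recovers centralized performance \cite{BP}. Agents who evaluate joint deviations can reach efficient outcomes \cite{Roemer}, and correlated price experiments lead sellers to supra-competitive or conjectural-variation outcomes \cite{Hansen,Light}. These works do not give the minimax loss caused by the absence of messages in continuous games.

We answer the three questions for clusters whose members interact through a common tariff. This class contains the Cournot game of \cite{TZA}, and it requires only Lipschitz dependence on the rival clusters. Our results are as follows.
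\begin{enumerate}
\item For polynomial and analytic tariffs, a one-point gradient play with shared random numbers and no messages converges almost surely under strict monotonicity (Theorem~\ref{th:upper}).
\item Under strong monotonicity, no rule without messages has a better worst-case rate (Theorem~\ref{th:lower}). The bounds match up to constant factors for polynomial tariffs and up to constants in the exponent for analytic ones. They improve as the clusters grow, but never beyond $T^{-2/5}$.
\item In the same strongly monotone classes, the rate $T^{-1/2}$ costs $\Theta(\ln T)$ expected bits per agent, sent through a relay (Theorem~\ref{th:bits} and Corollary~\ref{cor}).
\end{enumerate}
The lower bounds are minimax statements, valid for class constants in the range given in Theorem~\ref{th:lower}. The hard games depend on $T$, are weakly coupled, and have equilibrium actions at or near the boundary of the action sets.

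The estimator combines known devices: the feasible one-point queries of \cite{Bravo}, products of perturbations \cite{Spall}, experiments that leave an aggregate unchanged \cite{Wager}, and unbiased one-bit quantization \cite{Luo}. The new step is to arrange them so that an agent's own cost yields its externality while its private cost cancels exactly. No message is decoded, so no lower bound on the strength of the coupling is needed. Theorem~\ref{th:bits} adapts the quantization of gradient differences in \cite{TL}.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} contains the algorithm and the main theorems, and Section~\ref{sec:grad} constructs the gradient estimations. Section~\ref{sec:example} specializes them to a Cournot game, and Section~\ref{sec:concl} concludes.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. On $\R^m$, $(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean inner product and norm, $\mathbb S$ is the unit sphere, and $\mathcal P_\Om$ is the projection onto $\Om$. For a multi-index $a$, $y^a=\prod_ky_k^{a_k}$ and $|a|=\sum_ka_k$. For joint actions we average within the clusters:
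\[
\langle x,x'\rangle=\sum_{i}\frac1{n_i}\sum_j(x_i^j,x_i'^j),\quad
|x|_1=\sum_i\frac1{n_i}\sum_j\|x_i^j\|,
\]
and $|x|_2=\langle x,x\rangle^{1/2}$, so that $|x|_1\le\sqrt n|x|_2$. The positive constants $c$, $C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the parameters $n,m,r,L,\mu,\alpha_0$ and $q$ or $\rho$ introduced below. They never depend on time or on the cluster sizes.

\section{Nash Equilibrium Seeking}\label{sec:problem}

\subsection{Problem Formulation}

Cluster $i\in[n]$ has $n_i\ge2$ agents, and $N=\min_in_i$. Its agent $j$ has an action $x_i^j\in\Om_i^j\subset\R^m$ and a cost $J_i^j(x)$, where $x=(x_i,x_{-i})\in\Om=\prod_{i,j}\Om_i^j$. The cluster's cost and average action are
\[
J_i=\frac1{n_i}\sum_jJ_i^j,\qquad \bar x_i=\frac1{n_i}\sum_jx_i^j.
\]
The game mapping $\bF$ has components $F_i^j=n_i\nabla_{x_i^j}J_i$. Thus $\langle\bF(x),x'\rangle=\sum_i(\nabla_{x_i}J_i(x),x_i')$, and monotonicity has the same meaning as in \cite{TZA}.

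\begin{assumption}\label{as:mon}
The game is strictly monotone: $\langle\bF(x)-\bF(x'),x-x'\rangle>0$ for $x\ne x'$ in $\Om$.
\end{assumption}

The game is \emph{$\mu$-strongly monotone} if this expression is at least $\mu|x-x'|_2^2$, where $\mu>0$.

\begin{assumption}\label{as:sets}
Each $\Om_i^j\subseteq[-1,1]^m$ is convex and compact and contains a safety ball of radius $r>0$ with center $o_i^j$.
\end{assumption}

For a function $\varphi(y,x_{-i})$ differentiable in $y$, let $[\varphi]$ be the least number that bounds $|\varphi|$, $\|\nabla_y\varphi\|$, and the Lipschitz constants of $\varphi$ and $\nabla_y\varphi$ with respect to $\|y-y'\|+|x_{-i}-x'_{-i}|_1$.

\begin{assumption}\label{as:tariff}
Each cost is the sum of a private cost and a \emph{tariff} common to the cluster:
\begin{align*}
J_i^j(x)&=f_i^j(x_i^j,x_{-i})+g_i(x_i^j,\bar x_i,x_{-i}),\\
g_i(y,z,x_{-i})&=\textstyle\sum_a y^a\,p_{i,a}(z,x_{-i}),
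\end{align*}
where $z$ ranges over the feasible averages. Moreover, $[f_i^j]\le L$, and one of the following conditions holds for all $i$.

\Pq\ \emph{Polynomial tariffs}, $q\ge1$: $[p_{i,a}]\le L$ for $|a|\le q$, and $p_{i,a}=0$ for $|a|>q$.

\Ar\ \emph{Analytic tariffs}, $\rho>1$: $[p_{i,a}]\le L\rho^{-|a|}$ for all $a$.
\end{assumption}

For $q=1$ the agents pay common unit prices that depend on the aggregate. Put $H_i^j(y,z,x_{-i})=f_i^j(y,x_{-i})+g_i(y,z,x_{-i})$. In both cases $\sum_a(1+|a|^2)[p_{i,a}]\le C$, and hence
\begin{equation}\label{eq:smooth}
H_i^j,\ \nabla_yH_i^j,\ \nabla_zH_i^j\ \text{ are bounded and Lipschitz}
\end{equation}
with constant $C$. With each $H_i^l$ evaluated at $(x_i^l,\bar x_i,x_{-i})$,
\begin{equation}\label{eq:F}
F_i^j(x)=\nabla_yH_i^j+\frac1{n_i}\sum_l\nabla_zH_i^l .
\end{equation}
It follows that
\begin{equation}\label{eq:Lip}
\|F_i^j(x)-F_i^j(x')\|\le C(\|x_i^j-x_i'^j\|+|x-x'|_1).
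\end{equation}

At time $t=1,2,\dots$ each agent holds a \emph{state} $x_i^j(t)$, which estimates its equilibrium action, and plays a query $\hat x_i^j(t)\in\Om_i^j$. It then observes only
\[
Y_i^j(t)=J_i^j(\hat x(t))+\xi_i^j(t).
\]
All costs are evaluated at the profile actually played. This differs from the algorithm of \cite{TZA}, where each agent queries its own copy of the cluster's action.

An agent knows its label, its cluster's size, its action set and safety ball, $N$, and the constants of the class. A \emph{rule} determines its states, queries and messages from its past observations, the messages it has received, and random numbers. The random numbers may be private or shared, and those drawn at time $t$ are independent of the past. Given the past and these numbers, $\xi_i^j(t)$ has mean zero and variance at most one. We write $\E_t$ for expectation given the history before the draws of time $t$.

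Messages are words of prefix-free binary codes. They are delivered between plays at prescribed times, so their timing carries no information. They may pass through relays, which have no actions and no costs. A rule \emph{uses $b$ bits} if, in every game of the class and every cluster, the expected number of bits sent or received by an agent up to time $T$, averaged over the cluster, is at most $b$. A rule without messages is \emph{silent}. Silent agents may still signal through their actions.

\subsection{Existence and Uniqueness of the Nash Equilibrium}

\begin{definition}
A profile $x^*\in\Om$ is a Nash equilibrium if $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\prod_j\Om_i^j$ for each $i$.
\end{definition}

Under Assumptions~\ref{as:mon}--\ref{as:tariff}, each $J_i$ is convex and continuously differentiable in $x_i$. The equilibria are therefore the solutions of
\begin{equation}\label{eq:VI}
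\langle\bF(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\Om .
\end{equation}
For a continuous strictly monotone mapping on a compact convex set, \eqref{eq:VI} has exactly one solution \cite{FP}.

\begin{definition}
For given cluster sizes and class constants, the minimax risk is
\[
\Risk_T(b)=\inf\sup\E|x(T)-x^*|_2^2 .
\]
The infimum is over rules that use $b$ bits. The supremum is over $\mu$-strongly monotone games satisfying Assumptions~\ref{as:sets} and \ref{as:tariff}, and over admissible noise.
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Silent gradient play}

From an arbitrary feasible state, each agent updates
\begin{equation}\label{eq:alg}
x_i^j(t+1)=\mathcal P_{\Om_i^j}\{x_i^j(t)-\alpha_td_i^j(t)\},\quad\alpha_t=\frac{\alpha_0}{t+1},
\end{equation}
where $\alpha_0>0$ and $d_i^j(t)$ is computed from the single observation $Y_i^j(t)$. For $\eps\in(0,1]$ and $\ell=\ln(1/\eps)$ define
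\[
V(\eps)=\begin{cases}
\eps^{-3}\min\{1,N\eps\}^{1-2q}&\text{under }\Pq,\\
\exp\big(A\ell\,(1+(\ell-\ln N)_+)\big)&\text{under }\Ar,
\end{cases}
\]
where $A$ is a sufficiently large constant. The next proposition is proved in Section~\ref{sec:grad}.

\begin{proposition}\label{prop}
Let Assumptions~\ref{as:sets} and \ref{as:tariff} hold. For each $\eps\in(0,1]$ there is a silent procedure, using random numbers shared within each cluster, that gives feasible queries with $\|\hat x_i^j(t)-x_i^j(t)\|\le Cn_i\eps$ and estimations with
\begin{align}
\|\E_td_i^j(t)-F_i^j(x(t))\|&\le C\eps,\label{eq:bias}\\
\E_t\|d_i^j(t)\|^2&\le CV(\eps).\label{eq:var}
\end{align}
\end{proposition}

The function $V$ is continuous and nonincreasing, with $V(1)=1$. Hence $V(\eps)=t\eps^2$ has a unique solution $\eps_t\in(0,1]$, and $t\eps_t^2$ is nondecreasing in $t$. Under \Pq,
\begin{equation}\label{eq:epsP}
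\eps_t^2=\max\{t^{-2/5},(N^{2q-1}t)^{-1/(q+2)}\}.
\end{equation}
Under \Ar,
\begin{equation}\label{eq:epsA}
\eps_t^2\le e^{-c\Lambda_t},\qquad\Lambda_t=\min\{\ln t,\ \ln N+\sqrt{\ln t}\}.
\end{equation}
Indeed, $\ell=\ln(1/\eps_t)$ satisfies $\ln t\le(A+2)\ell(1+(\ell-\ln N)_+)$. If $\ell\le\ln N$, then $\ell\ge\ln t/(A+2)$. Otherwise $\ell>\ln N\ge\ln2$ and $\ln t\le3(A+2)\ell^2$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:mon}--\ref{as:tariff} hold, and run \eqref{eq:alg} with the estimations of Proposition~\ref{prop} for $\eps=\eps_t$. Then $x(t)$ and $\hat x(t)$ converge almost surely to $x^*$. If the game is $\mu$-strongly monotone and $\alpha_0\ge2/\mu$, then
\[
\E|x(T)-x^*|_2^2\le C\eps_T^2\qquad\text{for all }T\ge2 .
\]
\end{theorem}

\begin{proof}
Let $D_t=|x(t)-x^*|_2^2$ and $W_t=\langle\bF(x(t))-\bF(x^*),x(t)-x^*\rangle\ge0$. Projections are nonexpansive. Hence \eqref{eq:VI}, \eqref{eq:bias}, \eqref{eq:var} and $V(\eps_t)=t\eps_t^2$ give
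\begin{equation}\label{eq:rec}
\E_tD_{t+1}\le D_t-2\alpha_tW_t+C\alpha_t\eps_t\sqrt{D_t}+C\alpha_t\eps_t^2 .
\end{equation}
The sequence $D_t$ is bounded, and $\sum_t\eps_t/t<\infty$ by \eqref{eq:epsP} and \eqref{eq:epsA}. By Theorem~\ref{th:RS} in the Appendix, almost surely $D_t$ converges and $\sum_t\alpha_tW_t<\infty$. Since $\sum_t\alpha_t=\infty$, we get $\liminf W_t=0$. Compactness, continuity and strict monotonicity then yield a subsequence of $x(t)$ tending to $x^*$. Thus $D_t\to0$. The queries have the same limit because $\eps_t\to0$.

Under strong monotonicity, $W_t\ge\mu D_t$. The third term on the right of \eqref{eq:rec} is at most $\alpha_t(\mu D_t+C\eps_t^2)$, and $1-\mu\alpha_t\le(t-1)/(t+1)$. Therefore
\[
t(t+1)\E D_{t+1}\le(t-1)t\,\E D_t+Ct\eps_t^2 .
\]
Summing over $t<T$ and using $t\eps_t^2\le T\eps_T^2$ proves the rate.
\end{proof}

\subsection{Lower bounds for arbitrary rules}

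In the hard games, some agents must move away from their lower bounds in order to feel the tariff. If too many do so, the average action leaves the region where the tariff is nonzero. This limits the total information they can collect in one play, whatever their partners try to signal.

\begin{theorem}\label{th:lower}
Let $r\le1/4$, $\mu\le1$ and $L\ge2m$. For all cluster sizes $n_i\ge2$, all $T\ge2$ and all $b\ge0$, under \Pq
\[
\Risk_T(b)\ge c\,2^{-32b}\max\{T^{-2/5},(N^{2q-1}T)^{-1/(q+2)}\},
\]
and under \Ar
\[
\Risk_T(b)\ge c\,2^{-32b}\max\{T^{-2/5},N^{-2}e^{-C\sqrt{\ln T}}\}.
\]
\end{theorem}

\begin{proof}
Let the noise be independent and standard Gaussian. We describe one coordinate of a cluster of size $N$ and omit the cluster index. Every other coordinate, in this or another cluster, ranges over $[0,1/2]$, adds its square to its owner's private cost, and enters no tariff.

Fix an integer $q\ge1$, $0<\gamma\le1/(8q^2)$ and $0<\eps\le1/8$ with
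\begin{equation}\label{eq:cond}
T\eps^5\min\{1,N\eps\}^{2q-1}\le1 ,
\end{equation}
and put $\Delta=2^{-q}\gamma\eps/12$.

\emph{Step 1: the games.} Let $S$ be a set of $\lceil N/2\rceil$ agents, so that $\nu=|S|/N\in[1/2,2/3]$. Take $\Om^j=[0,1/2]$ for $j\in S$ and $\Om^j=[1/2,1]$ otherwise. The least feasible average is $z_0=(1-\nu)/2$. For $\theta\in[0,\gamma]$ let
\[
J^j(x)=(x^j)^2+\theta(x^j)^qp(\bar x),\qquad p(z)=(z_0+\eps-z)_+^2 .
\]
With $\psi=\frac1N\sum_l(x^l)^q$, the game mapping is
\[
F^j(x)=2x^j+\theta\big(q(x^j)^{q-1}p(\bar x)+\psi\,p'(\bar x)\big).
\]
For $z\ge z_0$ we have $|p|,|p'|\le1$, and $p'$ is $2$-Lipschitz. The mapping multiplying $\theta$ is thus Lipschitz in $|\cdot|_2$ with constant $q(q-1)+2q+2\le4q^2$. So the game is $1$-strongly monotone. Also $[f^j]\le2m$ and $[\theta p]\le2\gamma$. The game therefore satisfies \Pq, and it satisfies \Ar\ if $\gamma\le\rho^{-q}$.

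\emph{Step 2: the equilibria.} For $s\in(0,\Delta]$ consider the profile with $x^j=s$ on $S$ and $x^j=1/2$ elsewhere. Put $w=\eps-\nu s\in[\eps/2,\eps]$. For $j\in S$,
\[
F^j=2s-\theta w(2\psi-qs^{q-1}w).
\]
Here $\psi\ge2^{-q}/3$ and $qs^{q-1}w\le q8^{-q}\le2^{-q}/4$. The factor multiplying $-\theta$ is thus at least $2^{-q}\eps/6$, and $F^j=0$ for some $\theta\in(0,\gamma]$. For $j\notin S$, $F^j\ge1-2\theta\eps>0$. By \eqref{eq:VI}, the profile is the equilibrium for this $\theta$.

Let $I=\lceil2^{16b+3}\rceil$. We use the $I$ games corresponding to $s_k=k\Delta/I$, $k\in[I]$.

\emph{Step 3: information from play.} Fix a rule that uses $b$ bits. Let $P_k$ be the law of the whole history up to time $T$ in game $k$. For $j\in S$, let $P_k^j$ be the law obtained when the tariff is deleted from the observations of agent $j$, and nothing else is changed. The chain rule for relative entropy gives
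\[
\mathrm{KL}(P_k\|P_k^j)\le\frac{\gamma^2}2\sum_{t\le T}\E_{P_k}\big\{\hat x^j(t)^{2q}\,p(\hat z(t))^2\big\},
\]
where $\hat z(t)$ is the average query. If $p(\hat z)\ne0$, then $\sum_{j\in S}\hat x^j\le N(\hat z-z_0)<N\eps$. In particular, $\hat x^j\le\min\{1,N\eps\}$ for $j\in S$. Every feasible query profile therefore satisfies
\[
\sum_{j\in S}(\hat x^j)^{2q}p(\hat z)^2\le N\eps^5\min\{1,N\eps\}^{2q-1}.
\]
By \eqref{eq:cond}, the average of $\mathrm{KL}(P_k\|P_k^j)$ over $j\in S$ is at most $\gamma^2\le1/64$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_k$ and $P_k^j$ is at most $1/8$.

\emph{Step 4: information from messages.} Let $G_k^j$ be the event $|x^j(T)-s_k|<\Delta/(2I)$. Let $B^j$ be the event that agent $j$ receives at most $16b$ bits. By Markov's inequality, $1-P_k(B^j)$ is at most $1/8$ on average over $j\in S$.

Under $P_k^j$, agent $j$ observes its private cost plus its own noise. By induction on time, $x^j(T)$ is a function of the random numbers, this noise, and the string of received bits. Neither the function nor the joint law of the first two arguments depends on $k$. There are at most $2^{16b+1}$ strings of length at most $16b$, and each value of $x^j(T)$ satisfies $G_k^j$ for at most one $k$. Hence
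\[
\frac1I\sum_kP_k^j(G_k^j\cap B^j)\le\frac{2^{16b+1}}I\le\frac14 .
\]
The average of $P_k(G_k^j)$ over $k$ and $j\in S$ is thus at most $\frac14+\frac18+\frac18=\frac12$. In one of the games,
\begin{equation}\label{eq:low}
\E|x(T)-x^*|_2^2\ge\frac\nu2\Big(\frac\Delta{2I}\Big)^2\ge2^{-32b-12}\Delta^2 .
\end{equation}

\emph{Step 5: the parameters.} Under \Pq, take $\gamma=1/(8q^2)$ and $\eps=\eps_T/8$, with $\eps_T$ from \eqref{eq:epsP}. Under \Ar, take $\gamma=\rho^{-q}/(8q^2)$ with either
\[
q=1,\ \eps=\frac{T^{-1/5}}8\quad\text{or}\quad q=\lceil\sqrt{\ln T}\rceil,\ \eps=\frac{e^{-q}}{8N}.
\]
Each choice satisfies \eqref{eq:cond}; for the last one, note that $(N\eps)^{2q-1}\le e^{-q^2}\le1/T$. Substitution into \eqref{eq:low} gives the stated bounds.
\end{proof}

\begin{remark}
Analyticity cannot be replaced by infinite differentiability. Give the agents in $S$ the set $[0,1/2]$ and the others the set $[3/4,1]$. Let $J^j=(x^j)^2-\theta\varphi(x^j)\bar x$, where $\varphi\in C^\infty$ equals $0$ on the first set and $1$ on the second. Then $F^j=2x^j-\theta(1-\nu)$. The agents in $S$ have different equilibrium actions for $\theta=0$ and $\theta=1$, but the same observations. No silent rule converges in both games.
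\end{remark}

\subsection{Gradient play with logarithmically many bits}

\begin{theorem}\label{th:bits}
For $\mu$-strongly monotone games satisfying Assumptions~\ref{as:sets} and \ref{as:tariff}, there is a rule with one relay per cluster and no messages between clusters that, for every $T\ge2$, uses $C\ln T$ bits and satisfies $\E|x(T)-x^*|_2^2\le CT^{-1/2}$.
\end{theorem}

\begin{proof}
By \eqref{eq:Lip}, $\bF$ has a Lipschitz constant $L_F$ in $|\cdot|_2$ with $2\mu\le L_F\le C$. For $\alpha=\mu/L_F^2$, the mapping $x\mapsto\mathcal P_\Om\{x-\alpha\bF(x)\}$ fixes $x^*$ and contracts by $\vartheta_0=(1-\mu^2/L_F^2)^{1/2}$. Put $\sigma_k=((1+\vartheta_0)/2)^k$. The rule works in stages $k=1,2,\dots$, and the state $x^{(k)}$ is fixed during stage $k$. We omit the cluster index.

Split the cluster by labels into pairs and at most one triple. Assign coefficients $\tau^j$ equal to $(1,-1)$ on a pair and $(1,-\frac12,-\frac12)$ on a triple. In stage $k$ put $y^j=x^j+\sigma_k(o^j-x^j)$. The stage has two batches of $\lceil\sigma_k^{-4}\rceil$ plays. For each play the cluster draws $u$ uniformly from $\mathbb S$, independently of the other clusters.

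In the first batch agent $j$ queries $y^j+r\sigma_ku$ and averages $mY^ju/(r\sigma_k)$. In the second it queries $y^j+r\sigma_k\tau^ju$ and averages $mY^ju/(r\sigma_k\tau^j)$. The average query is $\bar y+r\sigma_ku$ in the first batch and $\bar y$ in the second. By \eqref{eq:smooth}, Taylor's formula and $\E uu^T=\mathrm{Id}/m$, the terms have conditional means within $C\sigma_k$ of $\nabla_yH^j+\nabla_zH^j$ and $\nabla_yH^j$, respectively. Their conditional second moments are at most $C\sigma_k^{-2}$. Let $D_k^j$ be the second average, and let $E_k^j$ be the first minus the second. They estimate $\nabla_yH^j$ and $\nabla_zH^j$ with mean squared error at most $C\sigma_k^2$.

To send a vector $E$, the sender and the receiver keep a common register $w$, initially zero. The sender transmits an integer vector nearest to $(E-w)/\sigma_k$, and both add $\sigma_k$ times this vector to $w$. Afterwards $\|w-E\|\le\sqrt m\sigma_k/2$. In this way each agent sends $E_k^j$ to the relay, and the relay sends the average of the $n_i$ resulting registers to all agents.

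Agent $j$ adds the received value to $D_k^j$. By \eqref{eq:F}, the sum estimates $F^j(x^{(k)})$ with mean squared error at most $C\sigma_k^2$. The agent then takes a projected step of size $\alpha$. The errors $e_k=(\E|x^{(k)}-x^*|_2^2)^{1/2}$ satisfy $e_{k+1}\le\vartheta_0e_k+C\sigma_k$, so $e_k\le C\sigma_k$. If time $T$ lies in stage $k$, then $T=\Theta(\sigma_k^{-4})$. This proves the rate and shows that $k\le C\ln T$.

It remains to count the bits. For $k\ge2$, the integer vector sent by agent $j$ has norm at most $C+\|E_k^j-E_{k-1}^j\|/\sigma_k$. That of the relay is bounded by the cluster average of the same expression, with a larger $C$. This average has expectation at most $C$, by \eqref{eq:smooth}, the accuracy of the estimations, and $e_k+e_{k-1}\le C\sigma_k$. The expected norms in the first stage are bounded as well. A unary code with a sign bit therefore uses at most $C$ expected bits per agent and stage, on average over the cluster.
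\end{proof}

Theorems~\ref{th:upper}--\ref{th:bits} together give the following.

\begin{corollary}\label{cor}
Let $r\le1/4$, $\mu\le1$, $L\ge2m$ and $T\ge2$. Under \Pq,
\[
\Risk_T(0)=\Theta\big(T^{-2/5}+(N^{2q-1}T)^{-1/(q+2)}\big).
\]
Under \Ar, $ce^{-C\Lambda_T}\le\Risk_T(0)\le Ce^{-c\Lambda_T}$. In both cases $\Risk_T(b_T)=O(T^{-1/2})$ holds for $b_T=C\ln T$, and it requires $b_T\ge\frac1{320}\log_2T-O(1)$.
\end{corollary}

For every degree $q$, the two polynomial regimes meet at $N=T^{1/5}$.

\section{Gradient Estimations}\label{sec:grad}

We now prove Proposition~\ref{prop}. Fix a time and a cluster, and omit their indices except in $n_i$. A bar denotes an average over the cluster, and $\psi_a=\frac1{n_i}\sum_l(x^l)^a$. Equation \eqref{eq:F} can be written as
\begin{align}
F^j(x)={}&(\nabla_yH^j+\nabla_zH^j)(x^j,\bar x)\notag\\
&+\sum_{a\ne0}\big(\psi_a-(x^j)^a\big)\nabla p_a(\bar x).\label{eq:split}
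\end{align}
The first term is the response of the agent's own cost to a translation of the whole cluster. In the sum, the agent knows neither $\psi_a$ nor $\nabla p_a$. To produce their product, every agent moves by a random sign whose mean is its own monomial, so that the average action moves in proportion to $\psi_a$. Meanwhile one group of agents reads off $p_a$ by larger moves that sum to zero.

Put
\[
\sigma=\eps/2,\quad K=\min\{\lfloor n_i/2\rfloor,\lfloor1/\eps\rfloor\},\quad\delta=K\sigma .
\]
Then $\min\{1,N\eps\}/6\le\delta\le1/2$. Divide the labels into the residue classes $S_1,\dots,S_K$ modulo $K$. Each has between $2$ and $2n_i/K$ members. Within each class assign coefficients $\tau^j$ by pairs and at most one triple, as in the proof of Theorem~\ref{th:bits}, and put $h^j=r\delta\tau^j$. Thus $\sum_{j\in S_k}h^j=0$ and $r\delta/2\le|h^j|\le r\delta$.

Under \Pq\ let $Q=q$. Under \Ar\ let $Q=\lceil C_1\ln(1/\sigma)\rceil$, with $C_1$ chosen below. Define
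\[
\mathcal A=\{a:1\le|a|\le Q\},\quad
\mathcal V=m^{-1/2}\{0,\tfrac1Q,\dots,1\}^m,
\]
and $M=|\mathcal A|\le(Q+1)^m$. The following interpolation lemma is proved in the Appendix.

\begin{lemma}\label{lem}
Let $v$ be uniform on $\mathcal V$, let $0<|h|\le1$, and let $w+h\mathcal V\subset[-1,1]^m$. Write $\varphi_a$ for the coefficient of $y^a$ in the Taylor series of $\varphi$ at zero.

1) If $Q=q$, there are real weights $\lambda_a(v;w,h)$, $a\in\mathcal A$, with $|\lambda_a|\le C|h|^{-q}$ and $\E\{\lambda_a\varphi(w+hv)\}=\varphi_a$ for all polynomials $\varphi$ of degree at most $q$.

2) Let $R=\sqrt\rho$ and $\beta=2R/(1+R^2)<1$. For every $Q\ge1$ there are real weights with $|\lambda_a|\le(C/|h|)^{mQ}$ and
\[
|\E\{\lambda_a\varphi(w+hv)\}-\varphi_a|\le C\beta^Q
\]
for all $\varphi$ holomorphic near the closed polydisc of radius $R$ and bounded by one on it.
\end{lemma}

We use the first weights under \Pq\ and the second under \Ar. The cluster draws independent uniform variables
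\begin{gather*}
u\in\mathbb S,\quad v\in\mathcal V,\quad a\in\mathcal A,\quad k\in[K],\\
s\in\{-1,1\},\quad\kappa\in\{0,1\},\quad\omega\in[-1,1].
\end{gather*}
Different clusters draw independently. Let $\chi^j$ be the indicator of $j\in S_k$. Let $\eta^j=-1$ if $\kappa=1$ and $\omega>(x^j)^a$, and $\eta^j=1$ otherwise. Agent $j$ forms its query in three steps:
\begin{align*}
y^j&=x^j+(\sigma+\delta\chi^j)(o^j-x^j),\\
w^j&=y^j+r\sigma s\eta^ju,\\
\hat x^j&=w^j+\chi^jh^jv .
\end{align*}
With $\zeta^j=s\big(\kappa-(1-\kappa)(x^j)^a\big)$, its estimation is
\begin{equation}\label{eq:est}
d^j=\frac{2mY^j}{r\sigma}\Big((1-\kappa)s+MK\chi^j\zeta^j\lambda_a(v;w^j,h^j)\Big)u,
\end{equation}
where the second summand is zero if $\chi^j=0$. These quantities depend only on the agent's own data and the shared draws.

\emph{Proof of Proposition~\ref{prop}.}

\emph{Step 1: the queries.} Since $\sigma+\delta\le1$ and $\|v\|\le1$, the query $\hat x^j$ is a convex combination of $x^j$ and a point of the safety ball. It is therefore feasible. Both $\hat x^j$ and $y^j$ are within $C(\sigma+\delta\chi^j)\le Cn_i\eps$ of $x^j$. Moreover, $\E\chi^j=1/K$ and $\bar\chi\le2/K$. For every draw, then,
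\[
\|\bar y-\bar x\|\le C\sigma,\qquad|\hat x-x|_1\le C\sigma .
\]
We condition on the past and on the rivals' queries $\hat x_{-i}$, and evaluate all functions at $\hat x_{-i}$. By \eqref{eq:Lip}, this changes $F^j$ by $O(\sigma)$. The noise does not contribute to $\E d^j$. The average query of the cluster is
\begin{equation}\label{eq:avg}
\hat z=\bar y+r\sigma s\bar\eta u,
\end{equation}
which does not depend on $v$.

\emph{Step 2: the first summand of \eqref{eq:est}.} If $\kappa=0$, then all $\eta^l=1$, and the cost of agent $j$ is $\phi(r\sigma su)$, where
\[
\phi(y')=H^j(y^j+\chi^jh^jv+y',\,\bar y+y'),\quad\|y'\|\le r\sigma .
\]
By \eqref{eq:smooth}, this cost equals $\phi(0)+r\sigma s(\nabla\phi(0),u)+O(\sigma^2)$. The function $\phi$ depends on the draws only through $k$ and $v$. Since $\Pr\{\kappa=0\}=1/2$ and $\E uu^T=\mathrm{Id}/m$, the first summand contributes $\E\nabla\phi(0)+O(\sigma)$. This differs from the first term of \eqref{eq:split} by $O(\sigma+\delta\E\chi^j)=O(\sigma)$.

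\emph{Step 3: cancellation of the private cost.} The second summand contributes the sum over $a\in\mathcal A$ of
\begin{equation}\label{eq:term}
\frac{2m}{r\sigma}\E\big\{\zeta^j\lambda_a\big(f^j(\hat x^j)+g(\hat x^j,\hat z)\big)u\ \big|\ a,\ \chi^j=1\big\}.
\end{equation}
Given $a$ and $\kappa=1$, the sign $\eta^l$ has mean $(x^l)^a$. Averaging over $(s,\kappa,\omega)$ with the other draws fixed, we obtain for every agent $l$
\begin{equation}\label{eq:id}
\E\zeta^j=0,\qquad\E\{\zeta^js\eta^l\}=\tfrac12\big((x^l)^a-(x^j)^a\big).
\end{equation}
The product $\lambda_a(v;w^j,h^j)f^j(\hat x^j)$ depends on $(s,\kappa,\omega)$ only through the sign $s\eta^j$. It is thus an affine function of $s\eta^j$. By \eqref{eq:id} with $l=j$, its contribution to \eqref{eq:term} is exactly zero.

\emph{Step 4: the tariff.} Average first over $v$. By \eqref{eq:avg}, Lemma~\ref{lem} applies to the fixed function $g(\cdot,\hat z)$. Under \Ar\ this function is holomorphic near the closed polydisc of radius $R$ and bounded by $C$ on it. The average of $\lambda_ag(\hat x^j,\hat z)$ is therefore $p_a(\hat z)$, exactly under \Pq\ and up to $O(\beta^Q)$ under \Ar. Next,
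\[
p_a(\hat z)=p_a(\bar y)+r\sigma s\bar\eta\,(\nabla p_a(\bar y),u)+O([p_a]\sigma^2).
\]
Averaging \eqref{eq:id} over $l$ gives $\E\{\zeta^js\bar\eta\}=(\psi_a-(x^j)^a)/2$. Hence \eqref{eq:term} equals
\[
\big(\psi_a-(x^j)^a\big)\nabla p_a(\bar x)+O([p_a]\sigma),
\]
with an additional error $O(\beta^Q/\sigma)$ under \Ar.

Now sum over $\mathcal A$ and compare with \eqref{eq:split}. Since $\sum_a[p_a]\le C$, this proves \eqref{eq:bias} under \Pq. Under \Ar\ the remaining error is at most
\[
\frac{CM\beta^Q}\sigma+2\sum_{|a|>Q}[p_a]\le C\Big(\frac{\beta^{Q/2}}\sigma+R^{-Q}\Big),
\]
which is $O(\sigma)$ for a large enough constant $C_1$.

\emph{Step 5: the second moment.} Given the draws, $(Y^j)^2$ has mean at most $C$. Since $|\zeta^j|\le1$ and $\E\chi^j=1/K$,
\[
\E\|d^j\|^2\le C\sigma^{-2}\big(1+M^2K\sup\lambda_a^2\big).
\]
Under \Pq\ this is at most $C\sigma^{-2}K\delta^{-2q}=C\sigma^{-3}\delta^{1-2q}\le CV(\eps)$. Under \Ar, put $\ell'=(\ell-\ln N)_+\le\ell$. We have $Q\le C(1+\ell)$, $K\le e^\ell$ and $1/\delta\le6e^{\ell'}$. The logarithm of the bound is then at most
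\[
C(1+\ell)(1+\ell')\le C+2C\ell(1+\ell').
\]
This gives \eqref{eq:var} for $A\ge2C$ and completes the proof. \hfill$\blacksquare$

\section{Cournot Example}\label{sec:example}

Let each cluster be a company and each agent one of its plants, with
\[
J_i^j(x)=f_i^j(x_i^j)-x_i^j\,P(\bar x_1,\dots,\bar x_n).
\]
If the production costs $f_i^j$ and the price $P$ have Lipschitz derivatives, then \Pq\ holds with $m=q=1$. After rescaling the actions, this includes the example of \cite{TZA}. In \eqref{eq:est} we have $M=1$, $u\in\{-1,1\}$, $v\in\{0,1\}$ and $\lambda_1=2(2v-1)/h^j$. Each plant stores only its own production level.

If the game is strongly monotone, the plants reach root mean squared error $\eps$ from their own noisy profits in $O(\eps^{-5}+N^{-1}\eps^{-6})$ plays without messages. With $O(\ln(1/\eps))$ expected bits per plant, $O(\eps^{-4})$ plays suffice.

\section{Conclusion}\label{sec:concl}

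Clusters coupled by polynomial or analytic tariffs can learn the equilibrium of a strictly monotone game without exchanging messages. Under strong monotonicity and noise, silence changes the minimax rate, by an amount that depends on the cluster size and on how the tariff varies with an agent's own action. Signalling through actions cannot avoid this loss in the worst case, whereas logarithmically many bits remove it. The sharp constants in the analytic exponent and in the number of bits remain open, as does the dependence on the dimension.

\appendix

\emph{Proof of Lemma~\ref{lem}.}
1) The grid has $q+1$ nodes on each axis, so $\E\{P(v)P'(v)\}$ defines an inner product on the polynomials of degree at most $q$. Consider the functional that maps $P$ to the coefficient of $y^a$ in $P((y-w)/h)$. Its norm is at most $C|h|^{-q}$, since $w\in[-1,1]^m$. Let $\lambda_a$ be its Riesz representer, and apply the functional to $P(v)=\varphi(w+hv)$. The pointwise bound follows because the grid is finite and fixed.

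2) We use classical rational interpolation \cite{Walsh}. On one axis the nodes $t_0,\dots,t_Q\in[-1,1]$ have spacing $|h|/(Q\sqrt m)$. Put
\[
B(y)=\prod_{l=0}^Q\frac{R(y-t_l)}{R^2-t_ly},\qquad U_l(y)=\frac{B(y)}{B'(t_l)(y-t_l)} .
\]
Each factor of $B$ has modulus one on $|y|=R$ and at most $\beta$ on $|y|\le1$. For $|y|\le1$ the residue theorem gives
\[
\varphi(y)-\sum_l\varphi(t_l)U_l(y)=\frac{B(y)}{2\pi\mathrm i}\oint_{|z|=R}\frac{\varphi(z)\,dz}{B(z)(z-y)} .
\]
Denote the right-hand side by $\mathcal E\varphi(y)$. Its modulus is at most $\beta^{Q+1}R/(R-1)$. Since $l!(Q-l)!\ge(Q/(2e))^Q$, we have $|B'(t_l)|\ge(c|h|)^Q$. Also $|B(y)/(y-t_l)|\le R/(R^2-1)$. Thus $|U_l|\le(C/|h|)^Q$ on the unit disc.

Interpolating in each coordinate gives
\[
\sum_{v\in\mathcal V}\varphi(w+hv)U_v=\prod_{k=1}^m(\mathrm{Id}-\mathcal E_k)\varphi,
\]
where $U_v$ is a product of $m$ functions $U_l$ and $\mathcal E_k$ acts on coordinate $k$. Expand the product. Every term other than $\varphi$ is an iterated contour integral in distinct variables and is bounded by $C\beta^Q$ on the unit polydisc. Let $\lambda_a(v;w,h)$ be $(Q+1)^m$ times the coefficient of $y^a$ in $U_v$. Both claims follow from Cauchy's estimates on the unit polydisc. \hfill$\blacksquare$

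We also used the following form of the Robbins--Siegmund theorem \cite{RS}.

\begin{theorem}\label{th:RS}
Let $D_t$, $a_t$, $b_t$ be nonnegative adapted random variables with $\E_tD_{t+1}\le D_t-a_t+b_t$ and $\sum_tb_t<\infty$ almost surely. Then almost surely $D_t$ has a finite limit and $\sum_ta_t<\infty$.
\end{theorem}

\end{document}
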